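# Adaptivity of online kernel learning with a scheduled Huber scale

Claude

*Autonomous unpublished manuscript*

**Abstract:** With the least squares loss and prescribed step sizes, online kernel learning is linear in the outputs. It therefore adapts neither to unknown regularity nor to regularity that varies in space. We show that a Huber loss with a prescribed sequence of scales overcomes both limitations in one pass over the data. We prove an oracle inequality of thresholding type for every Mercer kernel and every input distribution, assuming sub-exponential outputs. The schedule uses the sample size, an output bound and a capacity bound. It contains polylogarithmically many very long steps, and the estimator averages polylogarithmically many iterates. Under a uniform capacity bound with exponent $a$, one schedule gives the rate $T^{-2r/(2r+a)}$, up to logarithms, for all source exponents $r\ge1/2$. With a fixed Sobolev kernel and uniform inputs on the $d$-dimensional torus, one schedule is minimax up to logarithms on all Besov classes with $1\le p\le2$ and $s\ge5d/4$.

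**Keywords:** online learning; parameterized loss; adaptivity; oracle inequality; reproducing kernel Hilbert space

**Mathematics Subject Classification:** 41A25, 62G08, 62L20, 68Q32

## 1. Introduction

Let $X$ be a compact metric space, and let $\{(x_t,y_t)\}_{t=1}^T$ be drawn independently from a probability measure $\rho$ on $X\times\mathbf R$ with marginal $\rho_X$. We want to estimate the regression function $f_\rho(x)=\mathbb E[y\mid x]$. The norm of $L^p(\rho_X)$ is written $\|\cdot\|_p$.

Let $K$ be a Mercer kernel, normalized so that $K(x,x)\le1$. Its reproducing kernel Hilbert space is $\mathcal H_K$, and $K_x=K(x,\cdot)$. The operator $Lf=\int f(x)K_x\,d\rho_X(x)$ is a positive contraction on both $L^2(\rho_X)$ and $\mathcal H_K$, and $\|f\|_2^2=\langle f,Lf\rangle_K$ for $f\in\mathcal H_K$.

Wang [1] proposed to accelerate regularized online learning by adjusting the scale $\sigma$ of the pseudo-Huber loss $\sigma\sqrt{\sigma^2+r^2}-\sigma^2$. The risk in [1] is measured with this same loss, which shrinks with $\sigma$. This leaves open what the scale can achieve when the error is measured in a fixed norm.

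We study this question for the loss of Huber [2], of which the loss in [1] is a smooth version:
$$V_\sigma(r)=\max_{|c|\le\sigma}\Big(cr-\frac{c^2}2\Big),\qquad \psi_\sigma(r)=V_\sigma'(r)=\max\{-\sigma,\min\{r,\sigma\}\}.\tag{1.1}$$
The algorithm and its output are
$$f_1=0,\qquad f_{t+1}=f_t-\eta_t\big(\lambda f_t-\psi_{\sigma_t}(y_t-f_t(x_t))K_{x_t}\big),\qquad \bar f=\frac1{|\mathcal I|}\sum_{t\in\mathcal I}f_t.\tag{1.2}$$
A *schedule* consists of the positive numbers $\lambda,\eta_t,\sigma_t$ and the set $\mathcal I\subset\{1,\dots,T+1\}$. It is fixed before any data are seen.

Optimal rates are known for online least squares [3–5], and for robust losses with a large scale [6]. In these results the parameters are tuned to the regularity of $f_\rho$. For least squares this cannot be avoided, because every schedule produces an estimator that is linear in $y_1,\dots,y_T$. A linear estimator cannot be optimal for two different degrees of smoothness. It is also suboptimal on spatially inhomogeneous classes, even when the smoothness is known [7]. The latter fact is a standard argument for the advantage of deep networks over kernel methods [8].

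We prove that the scale parameter removes both obstructions, up to logarithmic factors and over wide ranges of regularity. The kernel stays fixed and no parameter is selected from the data. The schedule does need a few steps outside the range $\eta_t\le1/\lambda$ used in [1].

Section 2 states the results and Section 3 proves them. Section 4 discusses related work, and Section 5 lists what remains open. We write $A\lesssim B$ if $A\le C(\log T)^cB$ with absolute constants $C,c$. We write $A=\widetilde O(B)$ if $C$ may also depend on the fixed parameters of the statement.

## 2. The main results

### 2.1. An oracle inequality

We assume that for some $M>0$,
$$\big(\mathbb E[\,|y|^q\mid x]\big)^{1/q}\le Mq\qquad\text{for all }q\ge1\text{ and almost all }x.\tag{2.1}$$
This covers bounded outputs, and bounded regression functions with Gaussian noise. Capacity is described by numbers $1=\mathcal N_0\le\mathcal N_1\le\cdots$ such that
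$$\sup_{x\in X}\big\langle K_x,(L+2^{-j})^{-1}K_x\big\rangle_K\le\mathcal N_j\le2^j.\tag{2.2}$$
The choice $\mathcal N_j=2^j$ is valid for every $K$ and $\rho_X$. Define
$$\Delta_j=e^{-2^jL}-e^{-2^{j+1}L},\qquad \nu_j=M\sqrt{\mathcal N_j/T},\qquad \mathcal D(\mu)=\min_{h\in\mathcal H_K}\big\{\|f_\rho-h\|_2^2+\mu\|h\|_K^2\big\}.$$
The function $\Delta_jf_\rho$ is the part of the target that gradient flow learns between times $2^j$ and $2^{j+1}$. The number $\nu_j$ bounds the noise level at that resolution.

**Theorem 2.1.** *Let $T$ exceed an absolute constant, and let $J\ge0$ be an integer with $2^J\le T/(\log T)^8$. There is a schedule, depending only on $T,M,J$ and $\mathcal N_0,\dots,\mathcal N_J$, such that for every $K$ and $\rho$ satisfying (2.1) and (2.2),*
$$\mathbb E\|\bar f-f_\rho\|_2^2\lesssim\sum_{j=0}^J\min\Big\{\nu_j^2,\int_XV_{\nu_j}(\Delta_jf_\rho)\,d\rho_X\Big\}+\|e^{-2^JL}f_\rho\|_2^2+\mathcal D\Big(\frac1T\Big)+M^2\Big(\frac1T+\frac{\mathcal N_J^2}{T^2}\Big).\tag{2.3}$$
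*Both $|\mathcal I|$ and the number of steps with $\eta_t>1$ are $O((\log T)^4)$.*

**Remark 1.** Since $V_\nu(r)\le r^2/2$, each resolution costs at most the smaller of its variance and its squared bias. The cost can be much lower when $\Delta_jf_\rho$ is concentrated on a small set, because
$$V_\nu(r)\le\nu^{2-p}|r|^p,\qquad1\le p\le2.\tag{2.4}$$

### 2.2. Adaptive learning rates

Suppose that (2.2) holds with
$$\mathcal N_j=\min\{2^j,Q2^{ja}\},\qquad Q\ge1,\quad0<a\le1.\tag{2.5}$$
This is a capacity condition of the uniform type used in [9]. For $0<\theta<1$, let $\mathcal S_\theta$ be the schedule of Theorem 2.1 for the largest $J$ with $2^J\le\min\{T^{\theta/a},T/(\log T)^8\}$. It depends only on $T,M,Q,a,\theta$.

**Corollary 2.1.** *Assume (2.1), (2.2) and (2.5), and use $\mathcal S_{1/2}$. For every $r\ge\frac12\max\{a,1-a\}$ and $R>0$, if $f_\rho=L^rg$ with $\|g\|_2\le R$, then*
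$$\mathbb E\|\bar f-f_\rho\|_2^2=\widetilde O\big(T^{-2r/(2r+a)}\big).$$

All $r\ge1/2$ are covered, so there is no saturation. The exponent is minimax when the eigenvalues of $L$ are of order $i^{-1/a}$ [9, 10].

Now let $X=\mathbf R^d/\mathbf Z^d$ with uniform $\rho_X$. For $\alpha>d/2$, take the Sobolev kernel
$$K(x,x')=c_\alpha\sum_{\xi\in\mathbf Z^d}(1+|\xi|^2)^{-\alpha}e^{2\pi i\xi\cdot(x-x')},\qquad K(x,x)=1.\tag{2.6}$$
Summing over its eigenvalues gives (2.5) with $a=d/(2\alpha)$. For the periodic Besov space $B^s_{p,\infty}$ (see [11]), put
$$\mathcal B_p^s=\{f:\|f\|_{B^s_{p,\infty}}\le1,\ \|f\|_\infty\le1\},\qquad s'=s-\frac dp+\frac d2.$$
Under Gaussian noise and for $s\ge d/p$, the minimax rate on $\mathcal B^s_p$ is $T^{-2s/(2s+d)}$ (see [7, 8]).

**Corollary 2.2.** *Assume (2.1) and uniform inputs. Use the kernel (2.6) and the schedule $\mathcal S_\theta$ with $\theta\le d/(2\alpha)$. For all $1\le p\le2$ and $s\ge d/p$, uniformly over $f_\rho\in\mathcal B_p^s$,*
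$$\mathbb E\|\bar f-f_\rho\|_2^2=\widetilde O\big(T^{-2s/(2s+d)}+T^{-2\theta s'/d}+T^{-2(1-\theta)}\big).$$
*In particular:*

*(i) If $\alpha\le d$, then $\mathcal S_{1/2}$ gives $\widetilde O(T^{-2s/(2s+d)})$ whenever $s'/d\ge2s/(2s+d)$. This includes $p=2$, $s\ge d/2$, and all $1\le p\le2$, $s\ge5d/4$.*

*(ii) If $d=1$ and $\alpha\le3/4$, then $\mathcal S_{2/3}$ gives $\widetilde O(T^{-2/3})$ for functions of bounded variation.*

For comparison we record the classical obstruction for linear estimators (compare [7]). It applies to online least squares with any kernel and any schedule.

**Proposition 2.1.** *Let $x$ be uniform on the torus and $y=f(x)+\epsilon$, with independent standard normal noise. Let $\mathcal R(f)$ be the mean squared $L^2$ error of an estimator that is linear in $y_1,\dots,y_T$. For $1\le p\le2$ and $s\ge d/p$ there is $c=c(s,p,d)>0$ such that*
$$\sup_{f\in\mathcal B_p^s}\mathcal R(f)\ge c\,(1+T\mathcal R(0))^{-2s'/d}.$$

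**Remark 2.** Since $0\in\mathcal B^s_p$, the linear rate is at best $T^{-2s'/(2s'+d)}$. This is polynomially slower than the minimax rate when $p<2$. Moreover, a linear estimator that is optimal on $\mathcal B_2^{s_2}$ has rate at best $T^{-2s_1/(2s_2+d)}$ on $\mathcal B_2^{s_1}$, for $d/2\le s_1<s_2$. So the Huber loss gives polynomial gains even under Gaussian noise, for which least squares is the likelihood loss.

## 3. Proofs

The construction rests on one observation. A step with large $\eta_t$ and tiny $\sigma_t$ essentially multiplies $f_t$ by $1-\lambda\eta_t$. After a large multiplication the outputs are negligible, and the loss acts on the current estimate alone. Small values then decay linearly, while large values survive because $\psi_\sigma$ is bounded. We use this once at each resolution.

Dividing outputs and scales by $M$, we assume $M=1$. Put
$$k=\lceil8\log T\rceil,\qquad n=\lfloor T/(6k^4)\rfloor,\qquad J_0=\lceil\log_2T\rceil.$$

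**Lemma 3.1.** *There are real polynomials $P$ and $B(z)=\sum_i\beta_iz^i$, of degrees $k^3$ and $4k^3-2$, whose absolute coefficient sums are $\lesssim1$, such that $P(0)=1$, $B(0)=0$ and*
$$z(1-z)B(z)=P(z^4)-P(z^2).\tag{3.1}$$
*For $0\le z\le1$ they satisfy $0\le P(z)\le k(1-z)$ and $z^{k^3}|B(z)|\lesssim e^{-k}$.*

*Proof.* Let $q=1-1/k$, $U(z)=(1-z)\sum_{0\le i<k^2}(qz)^i$ and $P=U^k$. On the unit circle,
$$|1-qz|^2=(1-q)^2+q|1-z|^2\ge\tfrac14(1+q)^2|1-z|^2.$$
Hence $|U|\le2(1+q^{k^2})/(1+q)\le(1+1/k)^2$ there, and every coefficient of $P$ has modulus at most $e^2$.

The right side of (3.1) vanishes at $1$ and has a double zero at $0$. So (3.1) defines a polynomial $B$ with $B(0)=0$. Its coefficients are partial sums of those of the right side, which gives the coefficient bound.

On $[0,1]$ we have $0\le U(z)\le\min\{1,k(1-z)\}$. If $1-z\le1/(4ek)$, then
$$|B(z)|\le\frac{(4k(1-z))^k}{z(1-z)}\le8ke^{1-k}.$$
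Otherwise $z^{k^3}\le e^{-k^2/(4e)}\le e^{-k}$ and $|B(z)|\lesssim1$. □

**An auxiliary iteration.** For each integer $j\in[-J_0,J]$ we run one *stage* on $5k^3n$ fresh samples, indexed from $0$. There are at most $k$ stages. For $j<0$ set $\mathcal N_j=1$, which still bounds the left side of (2.2).

Fix a stage and write $S=2^j$, $\mathcal N=\mathcal N_j$ and $\nu=\sqrt{\mathcal N/T}$. The step sizes have period $n$, with
$$\gamma_t=S\,\frac{(1-\varrho)\varrho^t}{1-\varrho^n}\quad(0\le t<n),\qquad\varrho=e^{-k/n}.$$
They sum to $S$ over a period. Put $t_1=2n$ and $t_2=(2+k^3)n$, and define
$$g_0=0,\qquad g_{t+1}=g_t+\gamma_t\psi_{\tau_t}(w_ty_t-g_t(x_t))K_{x_t},\tag{3.2}$$
with the following parameters, where $\psi_\infty(r)=r$.

| Phase | Times | $w_t$ | $\tau_t$ |
|---|---|---|---|
| reading | $0\le t<n$ | $1$ | $\infty$ |
| clearing | $n\le t<t_1$ | $0$ | $\infty$ |
| thresholding | $t_1\le t<t_2$ | $0$ | $\tau$ |
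| filtering | $t_2\le t<5k^3n$ | $0$ | $\infty$ |

The threshold $\tau$ is chosen after Lemma 3.3. The output of the stage is
$$F_j=\sum_i\beta_i\,g_{t_2+in}.$$

We write $\mathbb E_t$ for expectation conditional on the samples before $t$, and set
$$A=\prod_{0\le t<n}(I-\gamma_tL),\qquad\Pi_{l,t}=\prod_{l<i<t}(I-\gamma_iL),\qquad R_{l,t}=\sum_{l<i<t}\gamma_i,\qquad\bar\gamma=\frac{4kS}n.$$
The condition on $J$ gives $k^2\bar\gamma=O(1/\log T)$.

**Lemma 3.2.** *We have $\gamma_t\le\bar\gamma$. On both $\mathcal H_K$ and $L^2(\rho_X)$:*

*(i) $\|\gamma_l(L+S^{-1})\Pi_{l,t}\|\lesssim1/T$ for $l<t$, if $n$ divides $t$ or $R_{l,t}\ge S/(2k)$;*

*(ii) $\sum_{l<t}\gamma_lL\Pi_{l,t}^2\preceq I$;*

*(iii) $0\preceq A\preceq I$, $\|LA\|\le1/S$ and $\|A-e^{-SL}\|\lesssim1/T$.*

*Proof.* For $l<n$,
$$\gamma_l=(\varrho^{-1}-1)\Big(R_{l,n}+\frac{S\varrho^n}{1-\varrho^n}\Big)\le\frac{2k}n\big(R_{l,n}+\min\{1,S\}\big).$$
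Thus $\gamma_l\le\bar\gamma$, and $\gamma_l\le(2k/n)(R_{l,t}+1)$ whenever $n$ divides $t>l$.

At a spectral value $\omega\in[0,1]$ we have $0\le\Pi_{l,t}\le e^{-R_{l,t}\omega}$. Part (i) follows from $\bar\gamma/S=4k/n$ and $\omega(R+1)e^{-R\omega}\le2$ for $R\ge0$. For (ii), use $\Pi_{l,t}^2\preceq\Pi_{l,t}$ and telescope $\gamma_lL\Pi_{l,t}=\Pi_{l,t}-\Pi_{l-1,t}$.

Finally, $e^{-x-x^2}\le1-x\le e^{-x}$ on $[0,1/2]$. Therefore
$$0\le e^{-S\omega}-A(\omega)\le\bar\gamma S\omega^2e^{-S\omega}\le\bar\gamma/S,$$
which gives (iii). □

Let $\epsilon_t=y_t-f_\rho(x_t)$. The response of least squares to the noise alone is
$$u_0=0,\qquad u_{t+1}=u_t+\gamma_t\zeta_tK_{x_t},\qquad\zeta_t=w_t\epsilon_t-u_t(x_t).$$
It does not depend on $\tau$. With $\xi_t=\zeta_tK_{x_t}-\mathbb E_t[\zeta_tK_{x_t}]$, it satisfies
$$u_{t+1}=(I-\gamma_tL)u_t+\gamma_t\xi_t.\tag{3.3}$$

**Lemma 3.3.** *There is a number $1\le\Lambda\lesssim1$, depending only on $T$, such that*
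$$Z_t:=\sup_{x\in X}\big(\mathbb E|u_t(x)|^k\big)^{1/k}\le\Lambda\nu\qquad\text{for all }t\ge t_1.$$

*Proof.* Write $|W|_q=(\mathbb E|W|^q)^{1/q}$. We use the martingale Rosenthal inequality [12]: for real martingale differences $d_l$ and $q\ge2$,
$$\Big|\sum_ld_l\Big|_q\le Cq\Big(\Big|\sum_l\mathbb E_ld_l^2\Big|_{q/2}^{1/2}+\Big|\max_l|d_l|\Big|_q\Big),$$
with an absolute constant $C$.

Fix $x$ and $t$, and put $\phi_l=\Pi_{l,t}K_x$ and $Y_l=2kw_l+Z_l$. By (3.3), $u_t(x)=\sum_{l<t}d_l$, where
$$d_l=\gamma_l\big(\zeta_l\phi_l(x_l)-\mathbb E_l[\zeta_l\phi_l(x_l)]\big).$$
Since $x_l$ is independent of $u_l$, assumption (2.1) gives $|\zeta_l|_k\le Y_l$. Hence $|d_l|_k\le2\gamma_l\|\phi_l\|_\infty Y_l$. Also
$$\mathbb E_ld_l^2\le\gamma_l^2\int\phi_l^2\,(4w_l+u_l^2)\,d\rho_X,$$
so $|\mathbb E_ld_l^2|_{k/2}\le\gamma_l^2\|\phi_l\|_2^2Y_l^2$ by Minkowski's inequality. As $T^{1/k}\le e$, every deterministic set $E$ of indices below $t$ satisfies
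$$\Big|\sum_{l\in E}d_l\Big|_k\le C'k\,\kappa(E)\max_{l\in E}Y_l,\qquad\kappa(E)=\Big(\sum_{l\in E}\gamma_l^2\|\phi_l\|_2^2\Big)^{1/2}+\max_{l\in E}\gamma_l\|\phi_l\|_\infty.\tag{3.4}$$

By Lemma 3.2(ii), $\kappa(E)\le2\sqrt{\bar\gamma}$. So $C'k\,\kappa(E)\le1/e$ for large $T$. Taking all indices gives $Z_t\le e^{-1}(2k+\max_{l<t}Z_l)$, and by induction $Z_t\le2k$ for all $t$.

Call $l$ *old* if $R_{l,t}\ge S/(2k)$. For old $l$, (2.2) and Lemma 3.2(i) give
$$\gamma_l\|\Pi_{l,t}K_x\|_\infty\lesssim\mathcal N/T,\qquad\gamma_l^2\|\Pi_{l,t}K_x\|_2^2\lesssim\mathcal N/T^2.\tag{3.5}$$
Since $\nu\le1$ and $Y_l\le4k$, the old indices contribute at most $\Lambda_0\nu$ in (3.4), where $\Lambda_0\lesssim1$.

Put $\Gamma_t=\sum_{l<t}\gamma_l$ and $Z^{(i)}=\max\{Z_t:\Gamma_t\ge S+iS/k\}$. Suppose that $\Gamma_t\ge S+(i+1)S/k$ and that $l$ is not old. Since $\bar\gamma\le S/(2k)$, we have $\Gamma_l\ge S+iS/k$, and in particular $w_l=0$. Applying (3.4) to the two groups of indices gives
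$$Z^{(i+1)}\le\Lambda_0\nu+e^{-1}Z^{(i)}.$$
Thus $Z^{(k)}\le2\Lambda_0\nu+2ke^{-k}\lesssim\nu$. This is the claim, because $\Gamma_{t_1}=2S$. □

From now on, $\tau=e\Lambda\nu$. Define the signal process by $v_0=0$ and
$$v_{t+1}=v_t-\gamma_tb_t(x_t)K_{x_t},\qquad b_t=\begin{cases}\psi_\tau(v_t+u_t)-\psi_\tau(u_t),&t_1\le t<t_2,\\ v_t-w_tf_\rho,&\text{otherwise.}\end{cases}$$
The function $b_t$ is determined by the samples before $t$. Put
$$\chi_t=b_t(x_t)K_{x_t}-Lb_t,\qquad h=\mathbb Ev_{t_1}=A(I-A)f_\rho,\qquad G=S\,\mathcal D(1/S).$$
The $\chi_t$ are martingale differences with $\mathbb E\|\chi_t\|_K^2\le\mathbb E\|b_t\|_2^2$. Since $S\,\mathcal D(1/S)$ is nondecreasing in $S$, we have $G/T\le\mathcal D(1/T)$.

**Lemma 3.4.** *We have $\sum_t\gamma_t\mathbb E\|b_t\|_2^2\le10G$ and $\mathbb E\|v_{t_1}-h\|_K^2\le10\bar\gamma G$. Moreover,*
$$\frac1S\sum_{t_1\le t<t_2}\gamma_t\mathbb E\|b_t\|_2^2\lesssim\min\Big\{\nu^2,\int V_\nu(h)\,d\rho_X\Big\}+\frac GT.\tag{3.6}$$

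*Proof.* As $\gamma_tK(x_t,x_t)\le1$, every $f\in\mathcal H_K$ satisfies
$$\|v_{t+1}-f\|_K^2\le\|v_t-f\|_K^2+\gamma_t\big[b_t^2-2b_t(v_t-f)\big](x_t).\tag{3.7}$$

During reading, the bracket is at most $-b_t^2/2+2(f_\rho-f)^2$. Take for $f$ the minimizer defining $\mathcal D(1/S)$ and sum:
$$\mathbb E\|v_n-f\|_K^2+\frac12\sum_{t<n}\gamma_t\mathbb E\|b_t\|_2^2\le2G.$$
In particular $\mathbb E\|v_n\|_K^2\le6G$.

For $t\ge n$ we have $b_tv_t\ge b_t^2$, since $\psi_\tau$ is nondecreasing and $1$-Lipschitz. So (3.7) with $f=0$ gives $\sum_{t\ge n}\gamma_t\mathbb E\|b_t\|_2^2\le6G$. This proves the first bound. The second follows from $v_{t_1}-h=-\sum_{l<t_1}\gamma_l\Pi_{l,t_1}\chi_l$ and the orthogonality of martingale differences.

During thresholding, $|b_t|\le2\tau$. Taking $c=b_t/2$ in (1.1), we get
$$b_t^2-2b_t(v_t-h)\le-b_t^2+2b_th\le-\tfrac12b_t^2+4V_\tau(h).$$
Summing (3.7) with $f=h$ now gives
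$$\sum_{t_1\le t<t_2}\gamma_t\mathbb E\|b_t\|_2^2\le20\bar\gamma G+8k^3S\int V_\tau(h)\,d\rho_X.$$
The left side is also at most $4k^3S\tau^2$. Since $V_\tau\le(\tau/\nu)V_\nu$, (3.6) follows. □

**Lemma 3.5.** *The output of the stage satisfies*
$$\mathbb E\|F_j-B(A)h\|_2^2\lesssim\min\Big\{\nu^2,\int V_\nu(h)\,d\rho_X\Big\}+\mathcal D(1/T)+\nu^4.$$

*Proof.* *Step 1: replacing $g_t$ by $u_t+v_t$.* Each step of (3.2) is nonexpansive in $\mathcal H_K$, being a gradient step of length at most $1$ for a convex function with $1$-Lipschitz gradient. The sum $u_t+v_t$ obeys (3.2), except for the additional term $-\gamma_t[u_t-\psi_\tau(u_t)](x_t)K_{x_t}$ during thresholding. Hence
$$\|g_t-u_t-v_t\|_K\le\sum_{t_1\le l<t_2}|u_l(x_l)|\,\mathbf 1\{|u_l(x_l)|>\tau\}.$$
By Lemma 3.3, each summand has second moment at most $\tau^{2-k}(\Lambda\nu)^k=\tau^2e^{-k}$. The replacement therefore costs $\lesssim T^2\tau^2e^{-k}\lesssim\nu^4$.

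*Step 2: the noise.* For $t=t_2+in$, (3.3) gives
$$u_t=A^{k^3+i}u_{t_1}+\sum_{t_1\le l<t}\gamma_l\Pi_{l,t}\xi_l.$$
Since $n$ divides $t$, (3.5) holds for every $l<t$. The sum thus has mean squared $L^2$ norm $\lesssim(\mathcal N/T^2)\sum_l\mathbb E\zeta_l^2\lesssim\nu^4$, by Lemma 3.3. The first terms, weighted by $\beta_i$, add up to $B(A)A^{k^3}u_{t_1}$, and $\|B(A)A^{k^3}\|\lesssim e^{-k}$ by Lemma 3.1. Consequently
$$\mathbb E\Big\|\sum_i\beta_iu_{t_2+in}\Big\|_2^2\lesssim\nu^4.$$

*Step 3: the signal.* For $t=t_2+in$,
$$v_t=A^iv_{t_2}-\sum_{t_2\le l<t}\gamma_l\Pi_{l,t}\chi_l.$$
By Lemmas 3.2(i) and 3.4, the sum has mean squared $L^2$ norm at most
$$\sum_l\|\gamma_lL\Pi_{l,t}^2\|\,\gamma_l\mathbb E\|b_l\|_2^2\lesssim G/T.$$
It remains to bound $B(A)(v_{t_2}-h)$. Since $B(0)=0$, its $L^2$ norm is $\lesssim\|A(v_{t_2}-h)\|_2$. Write
$$v_{t_2}-h=\Big(v_{t_1}-h-\sum_{t_1\le l<t_2}\gamma_l\chi_l\Big)-L\sum_{t_1\le l<t_2}\gamma_lb_l.$$
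The term in parentheses has mean squared $\mathcal H_K$ norm at most $20\bar\gamma G$. As $\|Af\|_2^2\le\|f\|_K^2/S$, it contributes $\lesssim G/T$. For the last term, Lemma 3.2(iii) and the Cauchy–Schwarz inequality give
$$\Big\|AL\sum_{t_1\le l<t_2}\gamma_lb_l\Big\|_2^2\le\frac{k^3}S\sum_{t_1\le l<t_2}\gamma_l\|b_l\|_2^2.$$
Now apply (3.6). □

**Lemma 3.6.** *There is a schedule for (1.2) with $\mathbb E\|\bar f-\sum_jF_j\|_K^2\lesssim T^{-4}$. It depends only on the quantities listed in Theorem 2.1. Both $|\mathcal I|$ and the number of steps with $\eta_t>1$ are $O(k^4)$.*

*Proof.* Let $\lambda=\delta=T^{-5}$. We keep a deterministic *unit* $c\ne0$ and track $\tilde g=cf$, where $f$ is the current iterate of (1.2). Three kinds of steps are used.

- *Reset.* Take $\eta=1/\lambda$ and $\sigma=\delta\lambda$, and set $c=1$. Afterwards $\|\tilde g\|_K\le\delta$.
- *Change of unit from $c$ to $c'$.* If $c/c'<1$, take $\eta=(1-c/c')/\lambda$ and $\sigma=\delta/(\eta|c'|)$. This changes $\tilde g$ by at most $\delta$ in $\mathcal H_K$. If $c/c'\ge1$, use two such steps, passing through the unit $-c$.
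- *Ordinary step,* with $c\in\{1,\delta\}$. Take $\eta=\gamma_t$ and $\sigma=\tau_t'/c$, where $\tau_t'=\min\{\tau_t,1/\delta\}$. Its effect is
$$\tilde g\mapsto(1-\delta\gamma_t)\tilde g+\gamma_t\psi_{\tau_t'}(cy_t-\tilde g(x_t))K_{x_t}.\tag{3.8}$$

Run the stages one after another. Each begins with a reset and performs its reading steps with $c=1$ and its other steps with $c=\delta$. On reaching a time $t_2+in$ with $\beta_i\ne0$, change the unit to $1/(m\beta_i)$, put the current index into $\mathcal I$, and change back to $\delta$. Here $m$ is the total number of such times in all stages. Then $\bar f=\sum_j\sum_i\beta_i\tilde g_{t_2+in}$.

This uses at most $5k^4n+O(k^4)\le T$ steps. The remaining steps do not affect $\bar f$, and we give them $\eta=\sigma=1$. Let (3.2) use the samples of the ordinary steps.

The map (3.8) is nonexpansive and sends $0$ to a function of norm at most $|y_t|$. Hence $\|\tilde g\|_K\le W:=1+\sum_{t=1}^T|y_t|$ throughout. We have $|c-w_t|\le\delta$ and $|r-\psi_{1/\delta}(r)|\le\delta r^2$. So at $\tilde g$, the map (3.8) differs from the step (3.2) by at most $6\delta W^2$. These errors accumulate at most additively, which gives $\|\tilde g-g\|_K\le6T\delta W^2$. Finally, $\mathbb EW^4\le(5T)^4$ by (2.1). □

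### 3.1. Proof of Theorem 2.1

Let $E_j=e^{-2^jL}$, so that $E_j^2=E_{j+1}$. Note that $\|f_\rho\|_2\le1$. In stage $j$, Lemma 3.2(iii) and (3.1) give
$$\|h-\Delta_jf_\rho\|_2\lesssim1/T,\qquad\big\|B(A)h-(P(E_{j+2})-P(E_{j+1}))f_\rho\big\|_2\lesssim1/T.$$
Here we used that $A$ and $E_j$ are functions of $L$, and that the polynomial in (3.1) has Lipschitz constant $\lesssim1$ on $[0,1]$. Since $V_\nu(r+r')\le2V_\nu(r)+r'^2$, we may replace $h$ by $\Delta_jf_\rho$ on the right side of Lemma 3.5.

The operators $P(E_{j+2})-P(E_{j+1})$ sum to $P(E_{J+2})-P(E_{1-J_0})$. By Lemma 3.1, $\|P(E_{1-J_0})\|\le2k/T$. Also $|1-P(z)|\lesssim z$ on $[0,1]$, so
$$\|f_\rho-P(E_{J+2})f_\rho\|_2\lesssim\|e^{-2^JL}f_\rho\|_2.$$

Now sum Lemma 3.5 over the at most $k$ stages, using the Cauchy–Schwarz inequality. For $j<0$ the minimum is at most $\nu^2=1/T$, and in every stage $\nu^4\le\mathcal N_J^2/T^2$. Together with Lemma 3.6 this gives (2.3). □

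### 3.2. Proof of Corollary 2.1

The spectral theorem gives
$$\|\Delta_jf_\rho\|_2\le\|e^{-2^jL}f_\rho\|_2=O(2^{-jr}),\qquad\mathcal D(\mu)=\mu\langle f_\rho,(L+\mu)^{-1}f_\rho\rangle_{L^2}=O(\mu^{\min\{2r,1\}}).$$
Each summand in (2.3) is $O(\min\{2^{ja}/T,2^{-2jr}\})=O(T^{-2r/(2r+a)})$. Since $\mathcal N_J\le Q\sqrt T$, the other terms are $\widetilde O(T^{-r/a}+T^{-\min\{2r,1\}})$. Both exponents are at least $2r/(2r+a)$, because $2r\ge a$ and $2r+a\ge1$. □

### 3.3. Proof of Corollary 2.2

Take a Littlewood–Paley decomposition $f_\rho=\sum_{l\ge0}f^{(l)}$. Then $\|f^{(l)}\|_p=O(2^{-ls})$, and the frequencies of $f^{(l)}$ satisfy $1+|\xi|\asymp2^l$.

The Fourier multiplier of $\Delta_j$ is $e^{-\omega}-e^{-2\omega}$, with $\omega=2^jc_\alpha(1+|\xi|^2)^{-\alpha}$. On the $l$th block, $\omega\asymp\omega_l:=2^{j-2\alpha l}$. Localize the multiplier smoothly to this block and rescale $\xi$ by $2^l$.Its derivatives up to order $d+1$ are then $O(\min\{\omega_l,\omega_l^{-m}\})$ for every fixed $m$. By integration by parts and periodization, the same bound holds for the $L^1$ norm of its convolution kernel. Taking $2\alpha m>s$ and writing $N=2^{ja}$, we obtain
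$$\|\Delta_jf_\rho\|_p\le C\sum_{l\ge0}\min\{\omega_l,\omega_l^{-m}\}2^{-ls}=O(N^{-s/d}).$$
By (2.4), the $j$th summand in (2.3) is
$$O\big(\min\{N/T,\ T^{p/2-1}N^{-ps'/d}\}\big)=O(T^{-2s/(2s+d)}).$$
Indeed, the first entry increases with $N$, the second decreases, and they agree at $N=T^{d/(2s+d)}$.

Bernstein's inequality gives $\|f^{(l)}\|_2=O(2^{-ls'})$. The same argument then yields $\|\Delta_jf_\rho\|_2=O(2^{-js'/(2\alpha)})$. Since $L$ is injective, summing over $j\ge J$ gives $\|e^{-2^JL}f_\rho\|_2^2=O(2^{-Js'/\alpha})$. Truncating $f_\rho$ at frequency $T^{1/(2\alpha)}$ gives $\mathcal D(1/T)=\widetilde O(T^{-\min\{s'/\alpha,1\}})$.

As $\theta\le d/(2\alpha)$, both terms are $\widetilde O(T^{-2\theta s'/d}+T^{-1})$. Finally $\mathcal N_J\le QT^\theta$, which proves the general bound.

Part (i) follows by substitution, using $s'\ge s-d/2$. Part (ii) follows from $BV\subset B^1_{1,\infty}$, for which $s=1$ and $s'=1/2$. □

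### 3.4. Proof of Proposition 2.1

Choose a $d$th power $N$ with $4T\mathcal R(0)\le N\le C(1+T\mathcal R(0))$. Dilating and translating a smooth bump gives $\varphi_1,\dots,\varphi_N\in\mathcal B_p^s$ with disjoint supports and $\|\varphi_i\|_2=\varepsilon\asymp N^{-s'/d}$.

Given the inputs, the estimator is a linear map $H:\mathbf R^T\to L^2$, and $\mathcal R(0)=\mathbb E\|H\|_{\rm HS}^2$. The vectors $\boldsymbol\varphi_i=(\varphi_i(x_t))_{t=1}^T$ are orthogonal, so
$$\frac1N\sum_i\mathbb E\|H\boldsymbol\varphi_i\|_2\le\frac1N\Big(\mathcal R(0)\sum_i\mathbb E|\boldsymbol\varphi_i|^2\Big)^{1/2}=\varepsilon\sqrt{\frac{T\mathcal R(0)}N}\le\frac\varepsilon2.$$
Hence $\mathcal R(\varphi_i)\ge\mathbb E\|H\boldsymbol\varphi_i-\varphi_i\|_2^2\ge\varepsilon^2/4$ for some $i$. □

## 4. Discussions

- Adaptation to an unknown source exponent is available through validation [13] and through data-dependent online regularization [14]. Corollary 2.1 achieves it with no data-dependent parameter. Theorem 2.1 also goes beyond the best global tuning. For the kernel (2.6), the risks of ridge regression and online least squares are invariant under translation of the target. The proof of Proposition 2.1 therefore gives, for each $T$, a single bump on which every deterministic tuning has risk at least $cT^{-2s'/(2s'+d)}$.

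- Near-optimal rates on inhomogeneous Besov classes are known for wavelet shrinkage [7], deep networks [8] and aggregated online wavelet methods [15]. Recent analyses of mirror descent work in Banach spaces instead of Hilbert spaces [16, 17]. It was suggested in [1] that deep networks might improve on the online kernel algorithm. In the ranges of Corollary 2.2(i) and (ii), no method improves on (1.2) by more than logarithms. We know of no earlier inequality like (2.3) for one-pass kernel gradient descent.

- Several ingredients come from earlier work. The form of (2.3) follows the oracle inequalities of Donoho and Johnstone [18]. Multiscale decompositions generated by kernels appear in [19], and thresholding in spectral frames on graphs in [20]. Splitting a least squares iteration into signal and noise is standard [4]. So are the geometric step decay behind Lemma 3.2(i) [21] and inequality (3.7) [22]. Polynomials with small coefficients and a zero of high order at $1$ are studied in [23]. The step added here is to compare the Huber iteration with the *linear* noise process. Inequality (3.7) then controls the effect of thresholding without any locality property of $K$.

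## 5. Conclusions

A prescribed sequence of Huber scales and step sizes makes one-pass kernel gradient descent adaptive, both to global regularity and to spatial inhomogeneity. The result concerns rates. The logarithmic power is large and the long steps are extreme, so the schedule is not proposed as a practical method.

Three questions remain open. First, Step 1 of Lemma 3.5 needs the loss to be exactly quadratic near zero, so the proof does not cover the smooth loss of [1]. Second, we do not know whether (2.3) can hold for the last iterate, or under the restriction $\eta_t\le1/\lambda$. Third, removing the term $\mathcal N_J^2/T^2$ would let a single schedule cover rougher targets together with the smoothest ones.
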